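# Bilinear Separation of Two Sets by Uncoupled Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bennett and Mangasarian proved that two finite sets in $R^n$ can be separated by two planes exactly when one of three bilinear programs has a zero minimum. Their third program is coupled, and they needed a separate theory to find a vertex solution of it. We prove their equivalence directly and show that deleting four terms from the third objective uncouples it without changing its zeros. A single elementary argument then gives, for all three uncoupled programs, a vertex solution and finite termination of alternating linear programming. The terminal point satisfies a necessary optimality condition but need not be a global minimum.

## 1 Introduction

Let $\mathcal A$ and $\mathcal B$ be disjoint finite subsets of $R^n$. When can two planes strictly separate them? For one plane the question is a linear program, while for two it is NP-complete [9, 2]. Two planes can separate in three ways. The set $\mathcal A$ may lie in one quadrant with $\mathcal B$ outside it, the roles may be reversed, or each set may occupy a pair of opposite quadrants. We call the last arrangement the exclusive-or configuration.

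Bennett and Mangasarian [1, Theorem 3.1] characterized each configuration by the vanishing of the minimum of a bilinear program. They went on to establish vertex solutions and finite algorithms. Their first two programs are uncoupled, meaning that the two vectors multiplied in the objective are constrained independently. Their exclusive-or program is coupled. For it they obtained a vertex solution from the theory of concave minimization, and they used the Frank-Wolfe algorithm [3], which they showed to produce a solving vertex if its iterates accumulate at a zero of the objective. Mangasarian later gave finite methods for general linear complementarity problems, through a reformulation with separable constraints [7] and through nondifferentiable concave minimization [8].

The purpose of this note is to show that two-plane separation needs none of this machinery. The coupling comes entirely from terms of the objective that multiply two slack variables belonging to the same plane, and these terms are redundant. Dropping them leaves an uncoupled program with the same variables, the same constraints and the same zeros. The only outside result we then need is the fundamental theorem of linear programming. Finite termination in the exclusive-or configuration also becomes unconditional.

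We have not found this observation in the literature. The other ingredients are known. The alternating argument of Section 2 is that of Konno [4] and of [1, Section 2], arranged so that one inequality gives both existence and termination. The first half of the proof of Theorem 3.1 is a shortened form of the slack variable argument of [1], without its positive-part reformulation and auxiliary lemma. The second half is the new step.

Section 2 treats uncoupled programs, Section 3 proves the equivalence, and Section 4 works an example. The Appendix, which the rest of the paper does not use, gives short proofs of the results of [1] on general coupled programs.

Our notation follows [1], whose results we cite by the numbering of the technical report. The scalar product of vectors $u$ and $v$ is written $uv$, a vector of ones is written $e$, and vector inequalities hold componentwise. Superscripts are labels and subscripts denote components.

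## 2 Vertex Solutions and a Finite Algorithm for Uncoupled Programs

We use the following form of the fundamental theorem of linear programming [10]. *A nonempty polyhedron contained in the nonnegative orthant has finitely many vertices, and a linear function that is bounded below on it attains its minimum at a vertex.*

Let $\mathcal U$ and $\mathcal V$ be two such polyhedra and consider

$$\min\{\,uv \mid (u,r)\in\mathcal U,\ (v,s)\in\mathcal V\,\}.\tag{1}$$

**Algorithm 2.1 (Alternating linear programs)** *Begin at any feasible point. Given $(u^i,r^i,v^i,s^i)$, find a vertex $(\hat u,\hat r)$ minimizing $uv^i$ on $\mathcal U$, and then a vertex $(\hat v,\hat s)$ minimizing $\hat uv$ on $\mathcal V$. If $\hat u\hat v<u^iv^i$, take $(\hat u,\hat r,\hat v,\hat s)$ as the next iterate. Otherwise stop and return $(\hat u,\hat r,v^i,s^i)$.*

Both linear objectives are nonnegative, so the required vertices exist.

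**Theorem 2.1 (Vertex solution and finite termination)** *Program (1) has a vertex solution. Algorithm 2.1 stops after finitely many steps, at a point satisfying the minimum principle*

$$v^i(u-\hat u)+\hat u(v-v^i)\ge 0\qquad\text{for all }(u,r)\in\mathcal U,\ (v,s)\in\mathcal V.\tag{2}$$

**Proof.** From any feasible point, the two linear programs produce a vertex of $\mathcal U\times\mathcal V$ with

$$\hat u\hat v\le \hat uv^i\le u^iv^i.\tag{3}$$

Hence the best of the finitely many vertices solves (1). The algorithm visits no vertex twice, so it stops. At that time (3) holds with equality throughout. Thus $uv^i\ge\hat uv^i$ on $\mathcal U$ and $\hat uv\ge\hat u\hat v=\hat uv^i$ on $\mathcal V$, and the sum of these inequalities is (2). □

**Remark 2.1** The variants in [1] are covered by the same proof. A step may be cut short at any vertex of $\mathcal U\times\mathcal V$ with a smaller objective value. One may also minimize $uv^i$ and $u^iv$ in parallel and update one or both blocks whenever this lowers the objective. Each block is then always a vertex or its starting value, so the process is finite. It stops only when both blocks are optimal for their linear programs, which is the minimum principle at the current iterate.

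## 3 Equivalence of Bilinear Separability and Uncoupled Bilinear Programming

Let the rows of $A\in R^{m\times n}$ and $B\in R^{k\times n}$ be the points of $\mathcal A$ and $\mathcal B$. For two planes $w^jx=\gamma^j$, $j=1,2$, we use the abbreviations

$$a^j=Aw^j-\gamma^je,\qquad b^j=Bw^j-\gamma^je.$$

As in [1], we do not exclude $w^j=0$. The following is Definition 3.1 of [1] in this notation.

**Definition 3.1 (Bilinear separability)** *We call $\mathcal A$ and $\mathcal B$ bilinearly separable if some pair of planes solves one of these three systems:*

$$a^1,a^2\ge e,\qquad b^1_i\le-1\ \text{ or }\ b^2_i\le-1\quad(i=1,\dots,k);\tag{4}$$

$$b^1,b^2\ge e,\qquad a^1_i\le-1\ \text{ or }\ a^2_i\le-1\quad(i=1,\dots,m);\tag{5}$$

$$\begin{array}{ll}(a^1_i\ge1,\ a^2_i\ge1)\ \text{ or }\ (a^1_i\le-1,\ a^2_i\le-1)&(i=1,\dots,m),\\[2pt] (b^1_i\le-1,\ b^2_i\ge1)\ \text{ or }\ (b^1_i\ge1,\ b^2_i\le-1)&(i=1,\dots,k).\end{array}\tag{6}$$

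The corresponding programs, numbered (13)–(15) in [1], have as variables $w^1,\gamma^1,w^2,\gamma^2$ and **nonnegative** slack vectors $y^j,z^j$:

$$\min\ z^1z^2\quad\text{subject to}\quad a^j\ge e,\quad z^j\ge e+b^j\quad(j=1,2);\tag{7}$$

$$\min\ y^1y^2\quad\text{subject to}\quad b^j\ge e,\quad y^j\ge e+a^j\quad(j=1,2);\tag{8}$$

$$\begin{array}{ll}\min&(y^1+y^2)(y^3+y^4)+(z^1+z^2)(z^3+z^4)\\[2pt] \text{subject to}&y^1\ge e-a^1,\quad y^3\ge e+a^1,\quad z^1\ge e+b^1,\quad z^3\ge e-b^1,\\[2pt] &y^2\ge e-a^2,\quad y^4\ge e+a^2,\quad z^2\ge e-b^2,\quad z^4\ge e+b^2.\end{array}\tag{9}$$

The first row of constraints in (9) involves only the first plane, and the second row only the second. We keep just those products that take one factor from each row:

$$\min\ y^1y^4+y^3y^2+z^1z^4+z^3z^2\quad\text{subject to the constraints of (9)}.\tag{10}$$

All four objectives are nonnegative on their feasible regions. A *zero* of a program is a feasible point at which its objective vanishes.

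**Theorem 3.1 (Equivalence)** *A pair of planes solves (4), (5) or (6) if and only if it extends to a zero of (7), (8) or (9), respectively. Programs (9) and (10) have the same zeros.*

*Consequently $\mathcal A$ and $\mathcal B$ are bilinearly separable if and only if one of (7), (8), (9) has a zero minimum, and every minimizer of such a program gives separating planes. The same is true with (10) in place of (9).*

**Proof.** Fix the planes. The constraints without slacks appear identically in the systems and in the programs. Each slack component $\sigma$ is subject only to $\sigma\ge0$ and one bound $\sigma\ge t$, so the slacks can be chosen independently, and $\sigma=0$ is allowed exactly when $t\le0$. The objectives of (7)–(9) are sums, over data points, of products of two nonnegative factors. Such a sum can be made zero exactly when, for each point, one factor or the other can be made zero. For the factors $z^1_i$ and $z^2_i$ of (7), this says that $b^1_i\le-1$ or $b^2_i\le-1$, which is (4). Symmetrically, (8) gives (5). In (9) a factor vanishes exactly when both of its slacks do, so the factors $y^1_i+y^2_i$, $y^3_i+y^4_i$, $z^1_i+z^2_i$, $z^3_i+z^4_i$ give, in this order, the four parentheses of (6).

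A zero of (9) is a zero of (10), since we only deleted nonnegative terms. Conversely, take a zero of (10), so that $y^1_iy^4_i=y^3_iy^2_i=0$ for each $i$. Adding constraints gives

$$y^1_i+y^3_i\ge2,\qquad y^2_i+y^4_i\ge2.$$

If $y^1_i=0$, then $y^3_i>0$, so $y^2_i=0$. If $y^1_i>0$, then $y^4_i=0$, so $y^2_i>0$, so $y^3_i=0$. In either case $(y^1_i+y^2_i)(y^3_i+y^4_i)=0$. The same argument applies with $z$ in place of $y$, and the point is a zero of (9). □

To speak of vertices, we write each $w^j$ and $\gamma^j$ as a difference of nonnegative variables. The shift used in [1, Remark 3.2] would serve equally well.

**Corollary 3.1 (Vertex solutions and finite termination in all configurations)** *Whether or not the sets are separable, each of (7), (8) and (10) has a vertex solution, and on each of them Algorithm 2.1 stops after finitely many steps at a point satisfying that program's minimum principle. If (9) has a zero minimum, then it too has a vertex solution.*

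**Proof.** All the programs are feasible: take $w^j=0$, $\gamma^j=-1$ and large slacks. Programs (7), (8) and (10) have the form (1), with one block for each plane. In (10) we take $u=(y^1,y^3,z^1,z^3)$ and $v=(y^4,y^2,z^4,z^2)$. Theorem 2.1 therefore applies. The last assertion holds because (9) and (10) have the same feasible region and the same zeros. □

## 4 An Example

Take the exclusive-or sets $\mathcal A=\{(0,0),(1,1)\}$ and $\mathcal B=\{(1,0),(0,1)\}$. Start Algorithm 2.1 on (10) with second plane $2x_2=1$ and its smallest slacks, $y^2=z^2=(2,0)$ and $y^4=z^4=(0,2)$. The first linear program minimizes

$$2\,(y^1_2+y^3_1+z^1_2+z^3_1).$$

The plane $2x_1=1$ has $a^1=(-1,1)$ and $b^1=(1,-1)$, so the optimal value is zero. From this start a single linear program finds a separation.

The minimum principle does not guarantee a separation, however. Set $w^j=0$ and $\gamma^j=0$, and let every slack component equal 1. The objective of (10) is then 8. With either block held fixed it cannot be lowered, because opposite slacks sum to at least 2. This point thus satisfies the minimum principle although the minimum is zero. Degenerate points with $w^j=0$ also arose in the experiments of [1]. We have not compared (9) and (10) numerically.

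## 5 Conclusion

Each of the three ways of separating two finite sets by two planes is described by an uncoupled bilinear program whose two blocks are the two planes. The equivalence theorem of [1], the existence of vertex solutions and a finite linear programming algorithm all follow from two short proofs, with no concave minimization, line search or passage to a limit.

## A The Frank-Wolfe Algorithm for Coupled Programs

Proposition 2.2 and Theorem 2.2 of [1] concern arbitrary coupled programs. They are no longer needed for separation, but we include proofs so that these statements are recovered as well. Part (a) below is the standard observation that complementary solutions fill out faces. Part (b) follows the gap estimate of Lacoste-Julien [5]. Part (c) is a quantitative form of the convex hull argument of [1, Theorem A.2].

Let $\mathcal S$ be a nonempty polyhedron in the nonnegative orthant, with points $p=(u,v,r)$, and let $f(p)=uv$.

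**Algorithm A.1 (Frank-Wolfe [3])** *Given $p^i\in\mathcal S$, find a vertex $q^i$ minimizing the nonnegative linear function $q\mapsto\nabla f(p^i)q$ on $\mathcal S$, and put $g_i=\nabla f(p^i)(p^i-q^i)\ge0$. Stop if $g_i=0$. Otherwise let $p^{i+1}$ minimize $f$ on the segment $[p^i,q^i]$.*

**Theorem A.1 (Coupled programs)**

*(a) If $f$ has a zero in $\mathcal S$, then it vanishes at a vertex.*

*(b) The terminal point of Algorithm A.1, or every accumulation point if it does not stop, is a point $\bar p$ satisfying the minimum principle [6]: $\nabla f(\bar p)(p-\bar p)\ge0$ for all $p\in\mathcal S$.*

*(c) Suppose that the algorithm takes at least one step and that $f$ vanishes at an iterate or at an accumulation point. Then $f(q^i)=0$ for some $i$.*

**Proof.** (a) Given a zero of $f$, minimize over $\mathcal S$ the sum of the coordinates that vanish at that zero. The minimum is 0 and is attained at a vertex. Those coordinates all vanish at this vertex, and hence so does $f$.

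(b) By construction, $\nabla f(p^i)(p-p^i)\ge-g_i$ for all $p\in\mathcal S$. It therefore suffices to show that $g_i\to0$ in an infinite run. Let $M$ be the largest value of $f$ at a vertex. For $0<\lambda<1$, expanding the product and using $\nabla f(p^i)q^i=2f(p^i)-g_i$ gives

$$f(p^{i+1})\le f\big((1-\lambda)p^i+\lambda q^i\big)=(1-\lambda^2)f(p^i)-\lambda(1-\lambda)g_i+\lambda^2f(q^i).$$

Hence $\lambda(1-\lambda)g_i\le f(p^i)-f(p^{i+1})+\lambda^2M$. The values $f(p^i)$ are nonincreasing and nonnegative, so they converge, and $\limsup g_i\le\lambda M/(1-\lambda)$. Now let $\lambda\to0$.

(c) Since $0<g_0\le2f(p^0)$, the starting point is not a zero. Let $W$ be the finite set consisting of $p^0$ and the vertices $q^i$, and let $N=|W|$. Each iterate is a convex combination of the points of $W$, in which some weight is at least $1/N$. All coordinates are nonnegative, so $p^i\ge q/N$ for some $q\in W$, and therefore

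$$f(p^i)\ge N^{-2}\min_{q\in W}f(q).$$

By hypothesis the left side has infimum zero. Thus $f$ vanishes at a point of $W$, which must be one of the $q^i$. □
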